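\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Circ}{\mathrm{Circ}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Dcon}{\stackrel{D}{\rightarrow}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{The detection limits of the discrete Fourier transform test for
second order stationarity of a Gaussian time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe $T$ terms of a zero mean Gaussian time series whose covariances at lag $h$
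are $O(|h|^{-a})$, $a>2$, and whose expected periodogram is bounded away from zero.
Nothing is assumed about how the covariances change over time. We show that the minimax
rate for detecting nonstationarity, measured in root mean square, is
$T^{-(2a-1)/(8a-2)}$. The lower bound holds for all tests. It is attained by the
Portmanteau test of Dwivedi and Subba Rao, with their range of bandwidths and their
chi-square critical values, when $T^{(4a-2)/(4a-1)}$ lags are used. These critical
values are asymptotically correct if and only if the number of lags is $o(T)$.

We then show that local stationarity does not improve the rate of this test. In
addition, when the coefficients of an invertible Gaussian linear process undergo a
change of bounded variation and the innovation variance stays fixed, its detection
rate is $T^{-1/4}$, although $T^{-1/2}$ is achievable. Both barriers hold for every
choice of lags. If the transform is standardised by the true null spectral density,
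they hold for every function of the covariances on which the test is built.

{\bf Keywords and phrases} Discrete Fourier transform, local stationarity, minimax
lower bound, Portmanteau test, test for second order stationarity.
\end{abstract}

\section{Introduction}

A test for stationarity is usually run in the hope that it will not reject. It
therefore matters which departures from stationarity the test can miss, and whether
another test would have found them. We study these questions for the test of Dwivedi
and Subba Rao (2011), which sums the squared sample covariances of the standardised
discrete Fourier transform (DFT) over $m$ lags. They obtain its chi-square limit for
fixed $m$ and describe its power, under local stationarity, through one noncentrality
parameter for each lag. They leave open what happens when the time variation has no
structure, their example being an autoregression with an arbitrary sequence of
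coefficients.

Other tests compare local and global spectra (Paparoditis (2009), Dette, Preu{\ss} and
Vetter (2011), Preu{\ss}, Vetter and Dette (2013)), or use wavelet or Walsh coefficients
(Nason (2013), Jin, Wang and Wang (2015)). The noncentrality parameters of the DFT test
can all vanish for a nonstationary series, and Jentsch and Subba Rao (2015) remove this
defect by adding frequency weighted covariances; see Aue and van Delft (2020) for
functional data. To our knowledge, the power results for all these tests require
structure in time. The closest minimax results concern the hypothesis that a covariance
matrix is the identity, given $n$ independent copies of a vector (Cai and Ma (2013),
Butucea and Zgheib (2016)). Our exponent is the one suggested by formally setting $n=1$
in the rate of Butucea and Zgheib. Here, however, there is only one realisation, and the
null contains an unknown spectral density. Our lower bounds use the mixture method
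(Ingster and Suslina (2003)), with random signs as in those two papers. Portmanteau
tests with a growing number of lags were studied by Hong (1996).

Throughout, the series is Gaussian and its covariances decay polynomially. In Section
\ref{sec:stat} we give an expansion of the test statistic which holds for any set of
lags and any form of time variation. Besides the noncentrality it contains a second
term, through which the low lags register correlation of the DFT at all other lags. In
Section \ref{sec:null} we show that the chi-square approximation extends to $m=o(T)$ and
no further. In Section \ref{sec:alt} we prove a lower bound for all tests and show that
the DFT test attains it. In Section \ref{sec:ls} we prove lower bounds for locally
stationary alternatives, under which the test falls short of the achievable rate. Thus
the test is rate optimal in the setting that was left open, and is not in the setting
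for which it was analysed.

The longer proofs are collected in the appendix.

\section{The test statistic and its expansion}\label{sec:stat}

\subsection{Motivation}

Let $X=(X_1,\ldots,X_T)'\sim\mathcal N(0,\Sigma)$, and put
\[
J_T(\omega)=T^{-1/2}\sum_{t=1}^TX_te^{it\omega},\qquad \omega_k=2\pi k/T,\qquad
J_k=J_T(\omega_k).
\]
We omit the factor $2\pi$ from periodograms and spectral densities, since it cancels.
For a matrix or vector $M$, $|M|_p$ is the $\ell^p$ norm of its entries, and $\|M\|$ is
the operator norm. Shifted indices are read modulo $T$, and $|h|_T$ is the distance from
$h$ to $T\mathbb Z$. If $g_k=g_{T-k}$ is real, $\Circ(g)$ is the real symmetric circulant
matrix which multiplies the DFT by $g$. Its coefficients are
$\check g_h=T^{-1}\sum_kg_ke^{ih\omega_k}$. A function of $\omega$ is identified with
its values at the $\omega_k$.

For positive $g$, the covariance of the standardised DFT at lag $r$ is
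\begin{equation}\label{eq:cov}
c_T(r;g)=\frac1T\sum_{k=1}^T\frac{J_k\overline{J_{k+r}}}{\sqrt{g_kg_{k+r}}}
=\frac1T\sum_{t=1}^TY_t^2e^{-it\omega_r},\qquad Y=\Circ(g^{-1/2})X .
\end{equation}
The second form, which is Parseval's identity, relates the test to the squared residual
test of McLeod and Li (1983). It shows that the covariances at all lags together
determine the $|Y_t|$ and nothing more. If $Y_t$ and $Y_u$ have correlation $\rho$, their
squares have correlation $\rho^2$. This is a serious loss when $\rho$ varies slowly. But
when the sign of $\rho$ changes unpredictably, squaring is what prevents cancellation.

\subsection{The test statistic}

Let $\RR$ be a set of $m\geq1$ integers in $[1,T/2)$, which may depend on $T$. Define
\[
\widehat f_k=\sum_jw_j|J_{k+j}|^2,\qquad
w_j=\frac{W(\omega_j/b)}{\sum_lW(\omega_l/b)},\qquad
\TT_m=T\sum_{r\in\RR}|c_T(r;\widehat f)|^2 .
\]
This is the statistic of Dwivedi and Subba Rao, with weights that sum to one. Their
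fourth cumulant correction is zero for Gaussian series. The \emph{DFT test} rejects when
$\TT_m>\chi^2_{2m}(1-\alpha)$. We fix $\alpha\in(0,1/2)$ and write
$z_\alpha=\Phi^{-1}(1-\alpha)$. The following assumption is in force throughout.

\begin{assumption}\label{as:main}
Fix $a>2$ and $K\geq2$.
\begin{itemize}
\item[(i)] $\Sigma=\Sigma_T$ belongs to the set $\GG_T$ of covariance matrices for which
\[
|\Sigma_{tu}|\leq K(1+|t-u|)^{-a}\quad\text{for all }t,u,\qquad
\inf_\omega\Ex|J_T(\omega)|^2\geq 1/K .
\]
\item[(ii)] The kernel $W$ is nonnegative, even, Lipschitz on $\mathbb R$, supported in
$[-1/2,1/2]$ and not identically zero. The bandwidth satisfies $bT^{1/2}\to\infty$ and
$bT^{1/4}\to0$.
\end{itemize}
\end{assumption}

The range of bandwidths is that of Dwivedi and Subba Rao. Each Gaussian member of their
locally stationary class satisfies (i) for large $T$, with $a=3$ and some $K$. We measure
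nonstationarity by
\[
\Delta(\Sigma)^2=\frac1T\min\big\{|\Sigma-\Gamma|_2^2:\ \Gamma\text{ is a Toeplitz matrix}\big\}.
\]

\subsection{The two sources of power}

Put $f_k=\Ex|J_k|^2$ and $e=\Circ(f^{-1/2})X$, and write $\var(e)=R=I+B$. In the Fourier
basis, $R$ is the correlation matrix of the DFT. Hence $B$ is orthogonal to every
circulant matrix, and
\[
D^2:=\frac1T|B|_2^2=\frac1T\sum_{k\neq l}|\mathrm{corr}(J_k,J_l)|^2 .
\]
Let $\Pi_{tu}=2T^{-1}\sum_{r\in\RR}\cos((t-u)\omega_r)$. This is a circulant projection of
rank $2m$ which annihilates constants, and $|\Pi_{tu}|\leq\Pi_{tt}=2m/T$. By
(\ref{eq:cov}),
\[
T\sum_{r\in\RR}|c_T(r;g)|^2=\tfrac12|\Pi Y^2|_2^2,
\]
where $Y$ is squared coordinatewise. Let $d=(B_{tt})_t$. As
$\mathrm{cov}(e_t^2,e_u^2)=2R_{tu}^2$ and $\tr B=0$, we have the exact identity
\[
\Ex\Big(T\sum_{r\in\RR}|c_T(r;f)|^2\Big)=2m+\lambda+\nu,\qquad
\lambda=\tfrac12|\Pi d|_2^2,\qquad \nu=\sum_{t,u}\Pi_{tu}B_{tu}^2 .
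\]
The term $\lambda=T\sum_{r\in\RR}|\Ex c_T(r;f)|^2$ is the usual noncentrality. The term
$\nu$ is an increase in variance. For $\RR=\{1,\ldots,m\}$ and $m=o(T)$ it is roughly
$2mD^2$, whichever lags carry the correlation. In general
\[
|\nu|\leq2\bar\nu,\qquad\text{where}\quad \bar\nu=\min\big(mD^2,\ \sqrt m\,|B|_4^2\big).
\]

Write $e=R^{1/2}Z$ with $Z\sim\mathcal N(0,I)$, and put $\zeta_t=Z_t^2-1$,
$\bar\zeta=T^{-1}\sum_t\zeta_t$ and
\[
\TT_m^\circ=\tfrac12|\Pi\zeta|_2^2-4m\bar\zeta .
\]
The distribution of $\TT_m^\circ$ does not depend on $\Sigma$. The next theorem takes
account of the estimation of $f$.

\begin{theorem}\label{thm:exp}
For every sequence $\Sigma_T\in\GG_T$ and every sequence of sets of lags,
\[
\TT_m=\TT_m^\circ+\lambda+\nu+O_p\big(\sqrt\lambda+\sqrt{mD}\big)+o_p\big(\sqrt m+\bar\nu\big).
\]
\end{theorem}
PROOF. See Appendix \ref{app:exp}. \hfill$\Box$

\section{Sampling properties under the null}\label{sec:null}

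We first find the limits of the leading term.

\begin{lemma}\label{lem:lead}
If $m$ is fixed, then $\TT_m^\circ\Dcon\chi^2_{2m}$. If $m\to\infty$ and
$m/T\to\kappa\in[0,1/2]$, then
$(\TT_m^\circ-2m)/(2\sqrt m)\Dcon\mathcal N(0,1+4\kappa)$.
\end{lemma}
PROOF. The range of $\Pi$ has an orthonormal basis of sines and cosines with entries at
most $\sqrt{2/T}$ in modulus. So the first claim follows from Lindeberg's theorem. For the
second, write
\[
\TT_m^\circ-2m=\frac12\sum_{t\neq u}\Pi_{tu}\zeta_t\zeta_u+\frac mT\sum_t(Z_t^4-6Z_t^2+3).
\]
The two terms are uncorrelated, with variances $4m(1-2m/T)$ and $24m^2/T$. A quadratic
form with zero diagonal in centred iid variables of finite variance is asymptotically
normal if the ratio of its operator norm to its Frobenius norm tends to zero (de Jong
(1987)). Thus each term, divided by $2\sqrt m$, is asymptotically normal or negligible.
Both lie in the fourth Wiener chaos. There, marginal normal limits and convergence of the
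covariances imply a joint normal limit (Peccati and Tudor (2005)). \hfill$\Box$

\begin{theorem}\label{thm:null}
Suppose that $\Sigma_T\in\GG_T$ is Toeplitz. Then $\TT_m=\TT_m^\circ+o_p(\sqrt m)$. The
rejection probability of the DFT test tends to $\alpha$ if and only if $m/T\to0$. If
$m/T\to\kappa$, it tends to $1-\Phi(z_\alpha/\sqrt{1+4\kappa})$.
\end{theorem}
PROOF. Lemma \ref{lem:B} gives $|B|_1=O(1)$. Hence $D^2=O(1/T)$, $\bar\nu=O(m/T)$ and
$\lambda\leq(m/T)|d|_1^2=O(m/T)$. Now use Theorem \ref{thm:exp}, and apply Lemma
\ref{lem:lead} along subsequences. \hfill$\Box$

\vspace{3mm}
The position of the lags is therefore irrelevant under the null, but their number is not.
With all lags, a nominal $5\%$ test has limiting size about $17\%$.

\section{Alternatives with arbitrary time variation}\label{sec:alt}

\subsection{The power of the test}

\begin{theorem}\label{thm:power}
Let $\RR=\{1,\ldots,m\}$. The power of the DFT test tends to one along every sequence
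$\Sigma_T\in\GG_T$ for which
\[
\frac{\Delta(\Sigma_T)^2}{m^{-1/2}+(m/T)^{2a-1}}\to\infty .
\]
\end{theorem}
PROOF. If $|t-u|_T\leq T/(6m)$, then $\Pi_{tu}\geq m/T$. Therefore, by Lemma \ref{lem:B},
\begin{equation}\label{eq:nu}
\nu\geq mD^2-\frac{3m}T\sum_{|t-u|_T>T/(6m)}B_{tu}^2\geq mD^2-Cm(m/T)^{2a-1}.
\end{equation}
The same lemma shows that $D$ is bounded and that $\Delta\leq CD$. Thus eventually
$\nu\geq mD^2/2\geq\bar\nu/2$, and $\nu/\sqrt m\to\infty$. The quantity
$\lambda+O_p(\sqrt\lambda)$ is bounded below in probability, and
$\TT_m^\circ=2m+O_p(\sqrt m)$. By Theorem \ref{thm:exp}, $(\TT_m-2m)/\sqrt m\to\infty$ in
probability. The critical value is $2m+O(\sqrt m)$. \hfill$\Box$

\vspace{3mm}
In particular, if $m\to\infty$ and $m=o(T)$, the test is consistent whenever $\Delta$ stays
away from zero, even if there is no noncentrality at any lag. The best order of $m$ gives
the rate
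\[
\Delta_T^*=T^{-(2a-1)/(8a-2)} .
\]

\begin{corollary}\label{cor:upper}
Use the first $m=\lceil T^{(4a-2)/(4a-1)}\rceil$ lags. The rejection probability of the
DFT test tends to $\alpha$ uniformly over the Toeplitz members of $\GG_T$. If
$\delta_T/\Delta_T^*\to\infty$, it tends to one uniformly over
$\{\Sigma\in\GG_T:\Delta(\Sigma)\geq\delta_T\}$.
\end{corollary}
PROOF. Theorems \ref{thm:null} and \ref{thm:power} apply to arbitrary sequences $\Sigma_T$,
and this gives the uniformity. \hfill$\Box$

\vspace{3mm}
The following example is used repeatedly. Let $\Sigma^{H,\rho}$ have unit diagonal and
\begin{equation}\label{eq:ex}
\Sigma^{H,\rho}_{tu}=\rho\,\sin\Big(\frac{\pi(t+u-1)}T\Big)\quad\text{if }0<|t-u|\leq H,
\end{equation}
with all other entries zero. Each diagonal other than the main one is antisymmetric about
its midpoint, and so sums to zero. Hence $f\equiv1$, $B=\Sigma^{H,\rho}-I$, and $\lambda=0$
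for every set of lags.

\begin{remark}[The term $m^{-1/2}$ is sharp]
Take $H=1$, $0\leq\rho\leq2^{-a}$ and the first $m$ lags, where $m\to\infty$ and $m=o(T)$.
Then $D=\Delta=\rho$ and $\nu=(2+o(1))m\rho^2$. By Theorem \ref{thm:exp}, the power is
$\Phi(\sqrt m\rho^2-z_\alpha)+o(1)$.
\end{remark}

\subsection{A lower bound for all tests}

\begin{theorem}\label{thm:lower}
Suppose that $\delta_T/\Delta_T^*\to0$. Then every sequence of tests
$\varphi_T:\mathbb R^T\to[0,1]$ satisfies
\[
\inf_{\Sigma\in\GG_T,\ \Delta(\Sigma)\geq\delta_T}\Ex_\Sigma\varphi_T\ \leq\ \Ex_I\varphi_T+o(1).
\]
\end{theorem}
PROOF. See Appendix \ref{app:signs}. \hfill$\Box$

\vspace{3mm}
So $\Delta_T^*$ is the minimax rate, and no test improves on the rate in Corollary
\ref{cor:upper}. For $a=3$ the rate is $T^{-5/22}$, attained with $T^{10/11}$ lags.

\begin{remark}[An assumption on the distribution is needed]
Draw $\sigma_t^2$ independently and uniformly from $\{1,2\}$, and let $X_t=\sigma_tZ_t$.
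Given the $\sigma_t$, the series is Gaussian with $\Sigma\in\GG_T$, and
$\Delta(\Sigma)\to1/2$ in probability. Unconditionally it is iid with all moments finite.
Hence a test which has level $\alpha$ for this iid sequence has power at most
$\alpha+o(1)$ against some members of $\GG_T$ with $\Delta\geq1/3$. Corollary
\ref{cor:upper} therefore cannot be extended to a null which leaves the innovation
distribution unspecified.
\end{remark}

\section{Lower bounds under local stationarity}\label{sec:ls}

Consider a stationary Gaussian series with spectral density $g$, and a sequence of Gaussian
alternatives. We call the alternatives \emph{invisible} if both of the following hold.
\begin{itemize}
\item[(a)] For every sequence of sets of lags, the Kolmogorov distance between the null and
alternative distributions of $\TT_m$ tends to zero.
\item[(b)] The total variation distance between the null and alternative distributions of
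the whole vector $(c_T(r;g))_{0\leq r<T}$ tends to zero.
\end{itemize}
Property (a) concerns the statistic with the estimated spectral density, and rules out
every choice of lags and of a nonrandom critical value. Property (b) concerns
standardisation by $g$, and rules out every way of weighting, selecting or combining the
covariances.

The series (\ref{eq:ex}) is locally stationary. Its local spectral density is
\[
1+2\rho\sin(2\pi u)\sum_{h=1}^H\cos(h\omega),\qquad u\in[0,1],
\]
so that it varies in time as a single sinusoid.

\begin{theorem}\label{thm:smooth}
Suppose that $\delta_T/\Delta_T^*\to0$. There are $H=H_T$ and $\rho=\rho_T$ such that
$\Sigma^{H,\rho}\in\GG_T$ and $\Delta(\Sigma^{H,\rho})\geq\delta_T$ for large $T$, and these
alternatives are invisible relative to standard white noise. They are separated from white
noise, with both error probabilities tending to zero, by the statistic
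$\sum_{t<T}\sin(2\pi t/T)X_tX_{t+1}$.
\end{theorem}
PROOF. See Appendix \ref{app:signs}. \hfill$\Box$

\vspace{3mm}
A similar loss occurs for ordinary parametric alternatives, around any invertible model.

\begin{assumption}\label{as:coef}
Let $\{\varepsilon_t\}$ be iid $\mathcal N(0,1)$, let $0\leq\rho_T\to0$, and let
\[
X_{t,T}=\sum_{j\geq0}\psi_j\varepsilon_{t-j}+\rho_T\sum_{j\geq1}\theta_j(t/T)\varepsilon_{t-j}.
\]
\begin{itemize}
\item[(i)] $\psi(z)=\sum_j\psi_jz^j$ has no zero in $|z|\leq1$.
\item[(ii)] $|\psi_j|$, $\sup_u|\theta_j(u)|$ and the total variation of $\theta_j$ on $[0,1]$
are $O((1+j)^{-a})$. The $\theta_j$ may depend on $T$ if these bounds are uniform.
\end{itemize}
\end{assumption}

The essential restriction is that the coefficient of $\varepsilon_t$ does not change. An
example is
\[
X_{t,T}=\{\phi+\rho_T\theta(t/T)\}X_{t-1,T}+\varepsilon_t,
\]
where $|\phi|<1$ and $\theta$ has bounded variation on $\mathbb R$. This covers both a
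smooth drift and a change point.

\begin{theorem}\label{thm:coef}
Suppose that Assumption \ref{as:coef} holds.
\begin{itemize}
\item[(i)] If $T^{1/4}\rho_T\to0$, the alternatives are invisible relative to the series
with $\rho_T=0$.
\item[(ii)] Suppose that the $\theta_j$ do not depend on $T$ and are not all constant almost
everywhere. If $m=o(T)$ and $m\rho_T^4\to\infty$, the power of the DFT test with the first
$m$ lags tends to one. Such $m$ exist whenever $T^{1/4}\rho_T\to\infty$.
\end{itemize}
\end{theorem}
PROOF. See Appendix \ref{app:coef}. \hfill$\Box$

\vspace{3mm}
The proof also shows that, for the $\theta_j$ in (ii), a weighted sample autocovariance
detects the change as soon as $T^{1/2}\rho_T\to\infty$. Thus a change of size $\rho$ can be
found with a sample of order $\rho^{-2}$, while the DFT test needs one of order $\rho^{-4}$.

\section{Conclusions}

For the Gaussian series considered here, the DFT test tolerates $o(T)$ lags. With the right
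number of them it is minimax rate optimal against arbitrary time variation. Its optimality
there and its inefficiency under local stationarity have the same cause, which is that it
discards the signs of the whitened series.

Two limitations should be noted. The optimal number of lags depends on $a$, and we have not
treated adaptation. Also, the bounds for arbitrary functions of the covariances are proved
for standardisation by the null spectral density. With the estimated density, the results
of Section \ref{sec:ls} cover the statistics $\TT_m$ only.

\appendix
\section{Appendix}

The letters $c$ and $C$ denote positive constants which do not depend on $T$, $\Sigma$ or the
lags. We use three standard facts about $Z\sim\mathcal N(0,I)$.
\begin{itemize}
\item[(G1)] $\var(Z'MZ)\leq2|M|_2^2$.
\item[(G2)] $\Ex(U^2V^2)\leq C\,\Ex U^2\,\Ex V^2$ for polynomials $U,V$ in $Z$ of degree at
most two.
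\item[(G3)] $\var\,U(Z)\leq\Ex|\nabla U(Z)|_2^2$ for every polynomial $U$ (the Poincar\'e
inequality).
\end{itemize}

\subsection{Circulant matrices and their coefficients}

The first lemma is a uniform version of a known form of Wiener's lemma; see Jaffard (1990).

\begin{lemma}\label{lem:wiener}
Let $g\geq1/K$ be an even function whose $h$th Fourier coefficient is at most
$K(1+|h|)^{-a}$ in modulus. Then the $h$th coefficients of $\Circ(g)$, $\Circ(g^{-1})$ and
$\Circ(g^{-1/2})$ are at most $C(1+|h|_T)^{-a}$ in modulus, where $C$ depends only on $a$ and $K$.
\end{lemma}
PROOF. Choose $C_0=C_0(a,K)\geq\max(2,\sup g)$, and put $v=1-g/C_0$. Then
$0\leq v\leq q:=1-1/(KC_0)$. The Fourier coefficients of $v^n$ have $\ell^1$ norm at most
$C(\|v^n\|_{L^2}+\|(v^n)'\|_{L^2})\leq Cnq^n$. Let $s_n$ be the least constant for which they
are bounded by $s_n(1+|h|)^{-a}$. Write $v^n=v^{\lfloor n/2\rfloor}v^{\lceil n/2\rceil}$. In the
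corresponding convolution at $h$, one of the two indices is at least $|h|/2$ in modulus. So
\[
s_n\leq Cnq^{n/2}\max(s_{\lfloor n/2\rfloor},s_{\lceil n/2\rceil}),\qquad n\geq2 .
\]
It follows first that $s_n$ is bounded, and then that it decays geometrically. Summing the
power series of $(1-v)^{-1}$ and $(1-v)^{-1/2}$ bounds the Fourier coefficients of $g^{-1}$ and
$g^{-1/2}$ by $C(1+|h|)^{-a}$. The circulant coefficients are the sums of the Fourier
coefficients over $h+T\mathbb Z$. \hfill$\Box$

\begin{lemma}\label{lem:B}
For $\Sigma\in\GG_T$ we have $|B_{tu}|\leq C(1+|t-u|_T)^{-a}$ and $\Delta(\Sigma)\leq CD$. In
particular, $\|B\|$ and $D$ are bounded. If $\Sigma$ is Toeplitz, then $|B|_1\leq C$.
\end{lemma}
PROOF. Lemma \ref{lem:wiener} applies to $g(\omega)=\Ex|J_T(\omega)|^2$. Up to constants, the
bound $(1+|t-u|_T)^{-a}$ is preserved by matrix products, which proves the first claim. The
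second holds because $\Circ(f)$ is Toeplitz and
$\Sigma-\Circ(f)=\Circ(f^{1/2})B\,\Circ(f^{1/2})$.

The matrix $\Circ(f)$ is obtained by averaging $\Sigma$ along its cyclic diagonals. If
$\Sigma_{tu}=\gamma(t-u)$, the $h$th of these has $T-h$ entries $\gamma(h)$ and $h$ entries
$\gamma(T-h)$. Hence
\[
|\Sigma-\Circ(f)|_1=\sum_{h=1}^{T-1}\frac{2h(T-h)}T\,|\gamma(h)-\gamma(T-h)|
\leq4\sum_{h=1}^{T-1}h|\gamma(h)|\leq C .
\]
As the coefficients of $\Circ(f^{-1/2})$ are summable, $|B|_1\leq C$. \hfill$\Box$

\subsection{The effect of estimating the spectral density}

Put $x_k=\widehat f_k/f_k-1$ and $A=\Circ((1+x)^{-1/2})$, so that
$\Circ(\widehat f^{-1/2})X=Ae$. Write the coefficients of $A$ as $\tau_h=1_{\{h=0\}}+\beta_h$.
We use the norm
\[
|v|_*^2=\sum_hv_h^2/\pi_h,\qquad \pi_h=\frac b{1+b^2|h|_T^2}.
\]
Since $\sum_h\pi_h\leq C$, we have $|v|_1\leq C|v|_*$. Also $|v|_2^2\leq b|v|_*^2$, and by
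Parseval's identity
\begin{equation}\label{eq:pars}
|\check g|_*^2\asymp\frac1{bT}\sum_kg_k^2+bT\sum_k(g_{k+1}-g_k)^2 .
\end{equation}

\begin{lemma}\label{lem:filter}
For every sequence $\Sigma_T\in\GG_T$ we have
\begin{itemize}
\item[(i)] $|\beta|_*+|\beta|_1=o_p(1)$ and $|\beta|_2^2=o_p(T^{-1/2})$;
\item[(ii)] $\max_h|\beta_h+\check x_h/2|=o_p(T^{-1/2})$ and $\max_h\Ex\check x_h^2\leq C/T$;
\item[(iii)] $\check x_0=\bar\zeta+O_p(DT^{-1/2})+o_p(T^{-1/2})$.
\end{itemize}
\end{lemma}
PROOF. The coefficients of $\Circ(\widehat f-f)$ are
\[
y_h=\tilde w_h\widehat\gamma_h-\check f_h,\qquad
\tilde w_h=\sum_jw_j\cos(h\omega_j),\qquad \widehat\gamma_h=\frac1T\sum_{t=1}^TX_tX_{t+h}.
\]
Here $\Ex\widehat\gamma_h=\check f_h$, $\var\,\widehat\gamma_h\leq C/T$ by (G1), and
$|1-\tilde w_h|\leq\min(2,b^2|h|_T^2)$. Thus
\[
\var\,y_h\leq C\tilde w_h^2/T,\qquad
|\Ex y_h|\leq C\min(1,b^2|h|_T^2)(1+|h|_T)^{-a}\leq Cb^2 .
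\]
There are $O(bT)$ nonzero weights, with $w_j\leq C/(bT)$ and $|w_{j+1}-w_j|\leq C/(bT)^2$.
Applying (\ref{eq:pars}) to $g=Tw$ gives $|\tilde w|_*^2\leq Cb^{-2}$. Since
$(1+s^2)\min(1,s^4)\leq2s^2$, we also have $|\Ex y|_*^2\leq Cb$.

Now $\check x$ is the convolution of $y$ with the coefficients of $\Circ(1/f)$. A shift by $j$
multiplies $|\cdot|_*$ by at most $C(1+|j|_T)$. By Lemma \ref{lem:wiener} and $a>2$,
\[
\Ex|\check x|_*^2\leq C\Big(\frac1{b^2T}+b\Big)\to0,\qquad
|\Ex\check x_h|\leq Cb^2=o(T^{-1/2}),\qquad \Ex\check x_h^2\leq C/T .
\]
In particular $\Ex|\check x|_2^2\leq C((bT)^{-1}+b^2)=o(T^{-1/2})$, and
$\max_k|x_k|\leq|\check x|_1=o_p(1)$.

The function $(1+s)^{-1/2}-1$ is Lipschitz on $[-1/2,1/2]$ and equals $-s/2+O(s^2)$ there. So
when $\max_k|x_k|\leq1/2$, Parseval's identity and (\ref{eq:pars}) give
\[
|\beta|_*\leq C|\check x|_*,\qquad |\beta|_2\leq C|\check x|_2,\qquad
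|\beta_h+\check x_h/2|\leq C|\check x|_2^2 .
\]
This proves (i) and (ii). Finally,
\[
1+\check x_0=T^{-1}Z'R^{1/2}\Circ(p)R^{1/2}Z,\qquad p_k=\sum_jw_jf_k/f_{k-j}=1+O(b).
\]
By (G1), $\var(\check x_0-\bar\zeta)\leq C(b^2+D^2)/T$. Together with the bound on
$\Ex\check x_0$, this proves (iii). \hfill$\Box$

\vspace{3mm}
The next lemma removes the random filter from a polynomial in the data. It needs no
independence between the filter and the polynomial.

\begin{lemma}\label{lem:plug}
Fix $n$. Let $U_{\bf j}$, ${\bf j}\in(\mathbb Z/T\mathbb Z)^n$, be random variables with
$\Ex U_{\bf j}^2\leq\sigma_T^2$. Then
\[
\sum_{\bf j}\tau_{j_1}\cdots\tau_{j_n}U_{\bf j}=U_{\bf 0}+o_p(\sigma_T).
\]
\end{lemma}
PROOF. Let $\pi_{\bf j}=\prod_{l}(\pi_{j_l}+1_{\{j_l=0\}})$, so that
$\sum_{\bf j}\pi_{\bf j}\leq C$. Expand the product $\tau_{j_1}\cdots\tau_{j_n}$ in terms of
$\beta$, and apply the Cauchy--Schwarz inequality with weights $\pi_{\bf j}$. The sum differs
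from $U_{\bf 0}$ by at most
\[
\big\{(1+|\beta|_*)^n-1\big\}\Big(\sum_{\bf j}\pi_{\bf j}U_{\bf j}^2\Big)^{1/2}=o_p(1)\,O_p(\sigma_T).
\]
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:exp}}\label{app:exp}

Define
\[
\xi^{jk}_t=e_{t-j}e_{t-k}-R_{t-j,t-k},\qquad \widehat\xi=\sum_{j,k}\tau_j\tau_k\xi^{jk},\qquad
G=A^2,\qquad \widehat B=ABA .
\]
Then $(Ae)_t^2=G_{11}+\widehat B_{tt}+\widehat\xi_t$. Write $\widehat B_{tt}=d_t+v_t$. As $\Pi$
annihilates constants,
\begin{equation}\label{eq:dec}
\TT_m=\tfrac12|\Pi(d+\widehat\xi+v)|_2^2 .
\end{equation}

\emph{Step 1: the terms involving $v$ and $d$.} We have
\[
v_t=2\sum_j\beta_jB_{t-j,t}+\sum_{j,k}\beta_j\beta_kB_{t-j,t-k}.
\]
The second sum is at most $\|B\|\,|\beta|_2^2$ in modulus. The $j$th cyclic diagonal of $B$ has
$\ell^2$ norm at most $C\sqrt T\min(D,(1+|j|_T)^{-a})$, and these minima sum to at most
$C\sqrt D$. By Lemma \ref{lem:filter}(i,ii),
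\begin{equation}\label{eq:v}
|v|_2=O_p(\sqrt D)+o_p(1).
\end{equation}
By (G1), every fixed vector $s$ satisfies
\begin{equation}\label{eq:lin}
\Ex(s'\xi^{jk})^2\leq C|s|_2^2 .
\end{equation}
Hence Lemma \ref{lem:plug} gives $d'\Pi\widehat\xi=O_p(\sqrt\lambda)$.

It remains to study
\[
\tfrac12|\Pi\widehat\xi|_2^2=\sum_{\bf j}\tau_{j_1}\cdots\tau_{j_4}V_{\bf j},\qquad
V_{\bf j}=\tfrac12(\xi^{j_1j_2})'\,\Pi\,\xi^{j_3j_4}.
\]
We treat the means of the $V_{\bf j}$ and their fluctuations separately.

\emph{Step 2: the means.} By Isserlis' formula,
\[
\sum_{\bf j}\tau_{j_1}\cdots\tau_{j_4}\Ex V_{\bf j}=\sum_{t,u}\Pi_{tu}(G+\widehat B)_{tu}^2
=\sum_{t,u}\Pi_{tu}G_{tu}^2+\sum_{t,u}\Pi_{tu}\widehat B_{tu}^2 .
\]
The cross term is exactly zero, because $(\Pi_{tu}G_{tu})$ is circulant and $\widehat B$ is
orthogonal to all circulants. Lemma \ref{lem:filter} gives
\[
G_{11}=1+2\beta_0+|\beta|_2^2=1-\bar\zeta+O_p(DT^{-1/2})+o_p(T^{-1/2})
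\]
and $\sum_{u\neq1}G_{1u}^2\leq(2+|\beta|_1)^2|\beta|_2^2=o_p(T^{-1/2})$. Since
$m/\sqrt T\leq\sqrt m$,
\[
\sum_{t,u}\Pi_{tu}G_{tu}^2=2m-4m\bar\zeta+O_p(\sqrt mD)+o_p(\sqrt m).
\]
Next, $\widehat B-B$ is a combination of shifted copies of $B$ whose coefficients have $\ell^1$
norm at most $2|\beta|_1+|\beta|_1^2$. So $|\widehat B-B|_2=o_p(|B|_2)$ and
$|\widehat B-B|_4=o_p(|B|_4)$. Using $|\Pi_{tu}|\leq2m/T$ with the first bound, and
$|\Pi|_2=\sqrt{2m}$ with the second, we obtain
\[
\sum_{t,u}\Pi_{tu}\widehat B_{tu}^2=\nu+o_p(\bar\nu).
\]

\emph{Step 3: the fluctuations.} The gradient of $2V_{\bf j}$ with respect to $e$ is a sum of
four cyclic shifts of vectors with coordinates $e_{t-j}(\Pi\xi^{kl})_t$. Each row of $\Pi$ has
squared norm $2m/T$. By (G2) and (\ref{eq:lin}), each such coordinate has second moment at most
$Cm/T$. As $\|R\|\leq C$, (G3) gives $\var\,V_{\bf j}\leq Cm$. By Lemma \ref{lem:plug},
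\[
\sum_{\bf j}\tau_{j_1}\cdots\tau_{j_4}(V_{\bf j}-\Ex V_{\bf j})=V_{\bf 0}-\Ex V_{\bf 0}+o_p(\sqrt m).
\]

We now compare $V_{\bf 0}$ with $\frac12|\Pi\zeta|_2^2$. Write $\xi=\xi^{00}$ and $Q=R^{1/2}$, and
note that $|Q-I|_2^2\leq|B|_2^2=TD^2$. With $\circ$ denoting the coordinatewise product, half
the gradient of $V_{\bf 0}-\frac12|\Pi\zeta|_2^2$ with respect to $Z$ is
\[
Q\{e\circ\Pi(\xi-\zeta)\}+Q\{(e-Z)\circ\Pi\zeta\}+(Q-I)(Z\circ\Pi\zeta).
\]
Each of the three terms has expected squared norm at most $CmD^2$, for the following reasons.
\begin{itemize}
\item Let $s$ be one of the $2m$ normalised sines and cosines that span the range of $\Pi$. By
(G1),
\[
\Ex\{s'(\xi-\zeta)\}^2\leq2|Q\,\diag(s)\,Q-\diag(s)|_2^2\leq CD^2 .
\]
So $\Ex|\Pi(\xi-\zeta)|_2^2\leq CmD^2$, and (G2) bounds the first term.
\item We have $\Ex|e-Z|_2^2\leq TD^2$ and $\Ex(\Pi\zeta)_t^2=4m/T$, so (G2) bounds the second.
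\item The signs of the $Z_t$ are independent of each other and of $\zeta$. Hence the
coordinates of $Z\circ\Pi\zeta$ are orthogonal, with second moments at most $Cm/T$. This bounds
the third.
\end{itemize}
By (G3), $V_{\bf 0}-\Ex V_{\bf 0}=\frac12|\Pi\zeta|_2^2-2m+O_p(\sqrt mD)$.

\emph{Step 4: conclusion.} The three steps give
\[
\tfrac12|\Pi(d+\widehat\xi)|_2^2=\TT_m^\circ+\lambda+\nu+O_p(\sqrt\lambda+\sqrt mD)+o_p(\sqrt m+\bar\nu).
\]
This is $O_p(m+\lambda)$. Including $v$, as in (\ref{eq:dec}), therefore changes it by
$|v|_2\,O_p(\sqrt{m+\lambda})+O(|v|_2^2)$. The theorem follows from (\ref{eq:v}) and the
boundedness of $D$. \hfill$\Box$

\subsection{Random signs, and the proofs of Theorems \ref{thm:lower} and \ref{thm:smooth}}
\label{app:signs}

\begin{lemma}\label{lem:signs}
Let $M$ be a symmetric $n\times n$ matrix with zero diagonal. Put $\mu=\max_{t,u}|M_{tu}|$ and
$\eta=\max_t\sum_u|M_{tu}|$, and suppose that $\eta\leq1/2$. Let $\bar P$ be the average of the
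laws $\mathcal N(0,I+SMS)$ over all diagonal matrices $S$ with diagonal entries $\pm1$. Then
\[
\log\{1+\chi^2(\bar P,\mathcal N(0,I))\}\leq Cn(\mu^3\eta+\mu\eta^5).
\]
If the right side tends to zero, then $\bar P$ approaches $\mathcal N(0,I)$ in total variation,
and so the laws of $(|Y_t|)_t$ under $\mathcal N(0,I+M)$ and $\mathcal N(0,I)$ approach each other.
\end{lemma}
PROOF. Take the likelihood ratios of $\mathcal N(0,I+M_1)$ and $\mathcal N(0,I+M_2)$ with respect
to $\mathcal N(0,I)$, where $\|M_i\|\leq1/2$. A Gaussian integral shows that their product has
mean $\det(I-M_1M_2)^{-1/2}$. Hence, with $S=\diag(s)$ and $s$ uniform on $\{\pm1\}^n$,
\[
1+\chi^2=\Ex\det(I-MSMS)^{-1/2}=\Ex\exp\Big(\sum_{k\geq1}U_k\Big),\qquad
U_k=\frac{\tr(MS)^{2k}}{2k}.
\]
The trace is a sum over closed walks. Those of length $2k$ that start at a given index have
total absolute weight at most $\mu\eta^{2k-1}$. So $\sum_{k\geq3}|U_k|\leq Cn\mu\eta^5$.

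We have $2U_1=s'Ns$, where $N_{tu}=M_{tu}^2\geq0$, $\tr N=0$ and $\|N\|\leq\mu\eta\leq1/4$. The
mixed moments of $s$ are at most those of a standard Gaussian vector. Expanding the exponential
gives
\[
\Ex e^{2U_1}\leq\det(I-2N)^{-1/2}\leq\exp(2|N|_2^2)\leq\exp(2n\mu^3\eta).
\]
Since $M$ has zero diagonal, only walks of the form $(t,u,t,u)$ contribute to $\Ex U_2$. Thus
$\Ex U_2=|M|_4^4/4\leq n\mu^3\eta$. Changing one sign changes $U_2$ by at most $2\mu\eta^3$. The
Azuma--Hoeffding bound for the moment generating function gives
\[
\Ex e^{2U_2}\leq\exp(2n\mu^3\eta+Cn\mu^2\eta^6).
\]
The Cauchy--Schwarz inequality now proves the bound. Total variation distance is at most
$\sqrt{\chi^2}$, and $(|Y_t|)_t$ has the same law under $\bar P$ as under $\mathcal N(0,I+M)$.
\hfill$\Box$

\vspace{3mm}
{\bf PROOF of Theorem \ref{thm:lower}.} Let $\ell_T\to\infty$ with $\ell_T\leq\log T$, and put
\[
H=\lceil\ell_TT^{1/(4a-1)}\rceil,\qquad \rho=(1+H)^{-a},\qquad M=\Sigma^{H,\rho}-I .
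\]
Then $\mu\leq\rho$ and $\eta\leq2H\rho\to0$. For large $T$, every matrix $I+SMS$ is therefore at
least $I/2$ and belongs to $\GG_T$. As $a>2$,
\begin{equation}\label{eq:small}
T(\mu^3\eta+\mu\eta^5)\leq CT(H^{1-4a}+H^{5-6a})\leq C\ell_T^{1-4a}\to0 .
\end{equation}
For $1\leq h\leq H$, the moduli of the entries on the $h$th diagonal of $SMS$ have empirical
variance $\rho^2(1/2-4/\pi^2+o(1))$, uniformly in $h$ and $S$. The entries themselves have at
least this variance. Hence, for every $S$,
\[
\Delta(I+SMS)^2\geq cH\rho^2\geq c\,\ell_T^{1-2a}(\Delta_T^*)^2 .
\]
This exceeds $\delta_T^2$ for large $T$ if $\ell_T$ grows slowly enough. The smallest power is at
most the average power over $S$. By Lemma \ref{lem:signs}, that average is
$\Ex_I\varphi_T+o(1)$. \hfill$\Box$

\vspace{3mm}
{\bf PROOF of Theorem \ref{thm:smooth}.} Use the same $H$ and $\rho$, with $S=I$. Property (b)
follows from (\ref{eq:cov}), (\ref{eq:small}) and Lemma \ref{lem:signs}. For (a), recall that
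$B=M$ and $\lambda=0$. Also $D^2\leq2H\rho^2\to0$ and $|B|_4^4\leq T\mu^3\eta\to0$, so that
$\bar\nu=o(\sqrt m)$. Theorem \ref{thm:exp} gives $\TT_m=\TT_m^\circ+o_p(\sqrt m)$, as under the
null. By Lemma \ref{lem:lead}, every subsequence of $(\TT_m^\circ-2m)/\sqrt m$ has a further
subsequence with a continuous limit law. This proves (a).

The statistic in the last claim has variance $O(T)$ under both hypotheses, by (G1). Its mean is
zero under the null and $\rho T/2$ under the alternative, and $\rho\sqrt T\to\infty$.
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:coef}}\label{app:coef}

Write $\rho=\rho_T$, $g(\omega)=|\psi(e^{i\omega})|^2$ and $P=\Circ(g^{-1/2})$. For a suitable $K$
and all large $T$, we have $\Sigma\in\GG_T$ and $\Sigma\geq cI$, and Lemma \ref{lem:wiener} applies
to $g$. Let $L$ be the cyclic shift, $(Lv)_t=v_{t-1}$, and define
\[
\Psi=\sum_{j\geq0}\psi_jL^j,\qquad \Theta_j=\diag(\theta_j(t/T)),\qquad
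\Theta=\sum_{j\geq1}\Theta_jL^j .
\]
Note that $\Psi\Psi'=P^{-2}$. With $\Sigma^c=(\Psi+\rho\Theta)(\Psi+\rho\Theta)'$, we split the
covariance matrix of $PX$ as
\[
P\Sigma P=I+E+F,\qquad E=P(\Sigma-\Sigma^c)P,\qquad F=P\Sigma^cP-I .
\]

\emph{The boundary term $E$.} The matrix $\Sigma^c$ is the covariance matrix that results from
identifying innovations whose indices agree modulo $T$. Hence
\[
|\Sigma_{tu}-\Sigma^c_{tu}|\leq C\sum_{l\neq0}(1+|t-u+lT|)^{-a}\leq C(1+|t|_T+|u|_T)^{-a}.
\]
The part which depends on $\rho$ satisfies the same bound with an extra factor $\rho$. The bound
is summable over $(t,u)$, because $a>2$, and the coefficients of $P$ also have a summable bound.
Let $E_0$ be the value of $E$ at $\rho=0$, and let $\mathcal Z=\{t:|t|_T\leq T^{1/4}\}$. It follows
that
\begin{equation}\label{eq:E}
|E|_1\leq C,\qquad |E-E_0|_1\leq C\rho,\qquad \sum_{(t,u)\notin\mathcal Z^2}|(E_0)_{tu}|\to0 .
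\end{equation}

\emph{The main term $F$.} We have $F=\rho(F_1+F_1')+\rho^2P\Theta\Theta'P$, where
\[
F_1=P\Theta\Psi'P=\sum_{j\geq1}\Theta_jL^j\Psi^{-1}+\sum_{j\geq1}(P\Theta_j-\Theta_jP)L^j\Psi'P .
\]
Bounded variation gives $|L^h\Theta_j-\Theta_jL^h|_2\leq C|h|_T(1+j)^{-a}$. So the second sum has
bounded Frobenius norm. By Assumption \ref{as:coef}(i) and Wiener's lemma,
$1/\psi(z)=\sum_{n\geq0}\phi_nz^n$ with $\sum_n(1+n)|\phi_n|<\infty$. For $j\geq1$, the matrix
$L^{j+n}$ has zero diagonal unless $j+n\geq T$. Hence the diagonal entries of the first sum are
$O(1/T)$. This cancellation is the reason for the slow rate. We conclude that
\begin{equation}\label{eq:F}
|F_{tu}|\leq C\rho(1+|t-u|_T)^{-a},\qquad
\Big(\sum_tF_{tt}^2\Big)^{1/2}\leq C(\rho+\rho^2\sqrt T).
\end{equation}

\emph{The matrix $B$.} Let a bar denote averaging along cyclic diagonals. Then
$\Circ(f/g)=I+\bar E+\bar F$, with $\|\bar E\|\leq C/T$ and $\|\bar F\|\leq C\rho$. Putting
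$A_1=\Circ((g/f)^{1/2})$, we have $B=A_1(E+F-\bar E-\bar F)A_1$ and
$\|A_1-I\|\leq C(\rho+1/T)$. Therefore
\begin{equation}\label{eq:BF}
|B-(E+F-\bar F)|_2\leq C(\rho+T^{-1/2}+\rho^2\sqrt T).
\end{equation}

\emph{Proof of (i).} Here $\rho^2\sqrt T\to0$. The diagonal of $\bar F$ is constant, so
(\ref{eq:E}), (\ref{eq:F}) and (\ref{eq:BF}) give
\[
\lambda\leq Cm/T+o(1),\qquad D^2\leq C(T^{-1}+\rho^2)=o(T^{-1/2}).
\]
By Theorem \ref{thm:exp}, $\TT_m=\TT_m^\circ+o_p(\sqrt m)$. Property (a) follows as in the proof
of Theorem \ref{thm:smooth}.

For (b), let $E_{\mathcal Z}$ be the restriction of $E_0$ to $\mathcal Z$. Let $M$ be the
restriction of $F$ to the complement of $\mathcal Z$, with its diagonal set to zero. The rows of
$F$ indexed by $\mathcal Z$ have total squared norm $O(\rho^2T^{1/4})=o(1)$. By (\ref{eq:E}) and
(\ref{eq:F}), the covariance matrices of $PX$ under the null and the alternative are within $o(1)$,
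in Frobenius norm, of
\[
(I+E_{\mathcal Z})\oplus I\qquad\text{and}\qquad(I+E_{\mathcal Z})\oplus(I+M).
\]
For positive definite $\Sigma_1,\Sigma_2$, the total variation distance between
$\mathcal N(0,\Sigma_1)$ and $\mathcal N(0,\Sigma_2)$ is at most
$\frac32|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I|_2$ (Devroye, Mehrabian and Reddad (2018),
Theorem 1.1). Our matrices are uniformly positive definite, so we may use the two block diagonal
ones. Their first blocks agree. Lemma \ref{lem:signs} applies to the second blocks, since
$\mu,\eta\leq C\rho$ and $T\rho^4\to0$. Property (b) now follows from (\ref{eq:cov}).

\emph{Proof of (ii).} Put $\theta(u,z)=\sum_{j\geq1}\theta_j(u)z^j$, and let $\dot\gamma_h(u)$ be
the $h$th Fourier coefficient of
\[
2g(\omega)\,\Re\{\theta(u,e^{i\omega})/\psi(e^{i\omega})\}.
\]
The function $\theta(u,\cdot)/\psi$ is analytic in the disc and vanishes at zero, so it is
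determined by its real part on the circle. Hence, for some $h\geq0$, $\dot\gamma_h$ is not constant
almost everywhere. Let $\gamma$ be the null autocovariance. By bounded variation,
\[
\frac1T\sum_{t=1}^{T-h}\big\{\Sigma_{t,t+h}-\gamma(h)-\rho\dot\gamma_h(t/T)\big\}^2
=O(\rho^2/T+\rho^4),
\]
and the empirical variance of the $\dot\gamma_h(t/T)$ has a positive limit. Thus $\Delta\geq c\rho$,
and so $D\geq c\rho$. On the other hand, (\ref{eq:E}), (\ref{eq:F}) and (\ref{eq:BF}) give
\[
\frac1T\sum_{|t-u|_T>T/(6m)}B_{tu}^2\leq C\big\{T^{-1}+\rho^4+\rho^2(m/T)^{2a-1}\big\}=o(\rho^2).
\]
By the first inequality in (\ref{eq:nu}), eventually $\nu\geq mD^2/2\geq cm\rho^2$. So
$\nu/\sqrt m\to\infty$, and we conclude as in the proof of Theorem \ref{thm:power}.

Finally, let $s_t$, $1\leq t\leq T-h$, be the numbers $\dot\gamma_h(t/T)$ centred at their mean.
Then $\sum_ts_tX_tX_{t+h}$ has variance $O(T)$. Its mean is zero under stationarity and at least
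$c\rho T$ under the alternative. This proves the claim which follows the theorem. \hfill$\Box$

\end{document}
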